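# Where Smoothing-based Optimization Stalls: The Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing-based optimization moves a Gaussian through the scale space of a non-negative function and stops when its variance is small. We ask how smooth the function must be to prevent the variance from collapsing where the gradient is nonzero. For bounded functions and the exact isotropic updates, we give a necessary and sufficient condition on the modulus of continuity $\omega$ of the gradient. In two or more dimensions it is $\int_0 dr/\omega(r)=\infty$, so no Hölder exponent below 1 suffices. In one dimension it is $\int_0 dr/\omega(r)^3=\infty$, so the critical exponent is 1/3. The difference comes from a conservation law with a cubic error, as in Onsager's theory of ideal fluids. Below the critical exponent, an increasing function of Weierstrass type stops an open set of runs partway up a slope. In one dimension we also show that a slope bounded away from zero cannot stop the algorithm if it has finite cubic variation, even when the function has corners.

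## 1. Introduction

Leordeanu and Hebert [10] proposed to maximize a non-negative function $f$ by repeatedly reweighting a Gaussian with $f$ and updating its mean and variance. The method needs only values of $f$ and is intended for non-smooth problems. Its justification has two steps. The scale space function has no local maximum at positive scale, so the scale is expected to tend to zero. The point reached at scale zero is then taken to be an optimum of $f$.

We examine the second step. The variance is also the step size of the mean, so the algorithm may come to rest while $f$ is still rising. We determine exactly which moduli of continuity of $\nabla f$ exclude this. On the line, the threshold lies one third of the way between one derivative and two. Before stating the results, we describe informally the two observations behind them.

## 2. Motivation

The first observation explains how the scale can be lost. The second explains why it is much harder to lose in one dimension.

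### 2.1. The scale as a step size

On a slope, one iteration moves the mean by about $\sigma^2$. If $\nabla f$ has modulus of continuity $\omega$, the same iteration can reduce $\sigma$ by about $\sigma^2\omega(\sigma)$. If this happens at every step, the mean travels only about $\int_0^{\sigma_0}dr/\omega(r)$. This is the integral in Osgood's uniqueness criterion for differential equations [12].

Premature convergence is well known for related methods. Gaussian estimation-of-distribution algorithms with truncation selection travel a bounded distance on monotone functions [8], and the (1+1) evolution strategy can stop on a non-differentiable ridge [7]. The closest positive result is by Akimoto, Auger and Hansen [1]. Under conditions on the selection weights, they show that a continuous-time, rank-based isotropic strategy cannot converge to a non-critical point of a monotonically transformed $C^2$ function.

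Other analyses avoid the difficulty. Andrieu et al. [3] use the same mean update as [10] and allow discontinuous objectives, but prescribe a non-summable sequence of variances. Ridenhour [13] assumes non-summability and a locally Lipschitz gradient, and [16] prevents collapse with an entropy penalty. Here the algorithm chooses its own variances, and their summability is what must be decided. We know of no earlier sharp regularity threshold for this iteration.

### 2.2. A conserved quantity

Let $f$ be a smooth increasing function of one variable. At small scales the updates follow the equation $d\log\sigma^2/d\mu=f''/f'$, so $\sigma^2/f'(\mu)$ stays constant. Variance lost where the slope flattens is recovered where it steepens.

For rough $f$, the derivative must be replaced by its smoothed version, which itself depends on the moving scale. This creates an error that is quadratic in the roughness. By the heat equation, however, the quadratic error is a total derivative up to cubic terms. What remains has size $\omega(\sigma)^3/\sigma$ per unit distance, and it is bounded when $\omega(\sigma)=\sigma^{1/3}$.

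The same count gives Onsager's exponent for energy conservation in the Euler equations [11, 4, 9]. Our counterexample borrows an idea from that subject: a lacunary series whose interacting frequencies carry a nonzero flux, as in Eyink [6]. No result about fluids is used in the proofs.

## 3. Algorithm and Results

Call $f:\mathbb R^n\to[0,\infty)$ *admissible* if it is bounded, measurable and not almost everywhere zero. Let $g$ be the density of $N(\mu,\sigma^2I)$, and let $F(\mu,\sigma)=\int gf$ be the scale space function. The algorithm of [10], with exact integrals, replaces $z=(\mu,\sigma)$ by $z^+=(\mu^+,\sigma^+)$, where

$$\mu^+=\frac{\int x\,gf}{\int gf}=\mu+\sigma^2\frac{\nabla F}{F},\qquad
(\sigma^+)^2=\frac{\int|x-\mu|^2gf}{n\int gf}=\sigma^2+\sigma^4\frac{\Delta F}{nF}.\tag{1}$$

Here $\nabla$ and $\Delta$ act on $\mu$. A *run* is a sequence $z_t=(\mu_t,\sigma_t)$ with $\sigma_0>0$ and $z_{t+1}=z_t^+$.

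A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at 0. We write $f\in C^{1,\omega}$ if $f$ is differentiable and $|\nabla f(x)-\nabla f(y)|\le L\omega(|x-y|)$ for some $L$ and all $x,y$. When $\omega(r)=r^\alpha$ we write $C^{1,\alpha}$.

**Theorem 1:** Let $\omega$ be a modulus. Put $\kappa=3$ if $n=1$, and $\kappa=1$ if $n\ge2$.

a). Suppose $\int_0^1\omega(r)^{-\kappa}dr=\infty$, and let $f\in C^{1,\omega}$ be admissible. If $(x,0)$ is an accumulation point of a run, then $\nabla f(x)=0$.

b). Suppose $\int_0^1\omega(r)^{-\kappa}dr<\infty$, and let $S\subset\mathbb R^n\times(0,\infty)$ be compact. There is a compactly supported admissible $f\in C^{1,\omega}$ for which every run started in $S$ converges to a point $(x,0)$ with $\nabla f(x)\neq0$.

All proofs are given in the Appendix.

Thus $C^{1,\alpha}$ excludes stalling exactly when $\alpha\ge1/3$ on the line, and only when $\alpha=1$ in higher dimensions. Conclusion a supports the stopping rule of [10], which tests whether $\sigma$ is small. If the means stay bounded, as they do when $f$ has compact support, then $\nabla f(\mu_t)\to0$ along every subsequence on which $\sigma_t\to0$. The theorem does not assert that the scale tends to zero, or that the critical point is a maximum.

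The next theorem makes the conservation law precise and shows that it fails at the critical exponent.

**Theorem 2:** Let $n=1$ and $A<B$. Let $f\in C^{1,\omega}$ be admissible, with $f'>0$ on $[A,B]$. Start a run at $(A,\sigma_0)$, and let $T$ be the first time at which $\mu_T\ge B$.

a). If $\omega(r)=o(r^{1/3})$ as $r\to0$, then $T$ is finite for small $\sigma_0$, and
$$\lim_{\sigma_0\to0}\frac{\sigma_T^2}{\sigma_0^2}=\frac{f'(B)}{f'(A)}.$$

b). For $\omega(r)=r^{1/3}$ there is an example with $f'(A)=f'(B)$ in which $T$ is finite for small $\sigma_0$, but $\limsup_{\sigma_0\to0}\sigma_T^2/\sigma_0^2<1$.

In this example the run crosses the slope, but loses a fixed fraction of its variance however small that variance was.

Continuity of $f'$ is not essential. The *cubic variation* of a function $\varphi$ on an interval is the supremum of $\sum_i|\varphi(x_{i+1})-\varphi(x_i)|^3$ over finite increasing sequences in the interval.

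**Theorem 3:** Let $n=1$, and let $f$ be admissible and Lipschitz on an open interval $U$. Suppose $f'=\varphi$ almost everywhere on $U$, where $\inf_U\varphi>0$ and $\varphi$ has finite cubic variation. Then no run accumulates at a point $(x,0)$ with $x\in U$.

Decreasing slopes follow by reflection. The theorem covers piecewise linear functions with finitely many corners, and concave functions, wherever the slope is bounded and stays away from zero. The power 3 cannot be increased: for every $s>3$, Section 4.2 gives a counterexample whose derivative has finite $s$-variation.

## 4. Examples

### 4.1. A ridge

For $n\ge2$, consider near the origin the concave function

$$w(x)=C_0+x_1-\Omega(x_2),\qquad \Omega(y)=\int_0^{|y|}\omega(r)\,dr.\tag{2}$$

The mean advances along the ridge, while the curvature across the ridge reduces the variance that all directions share. We show in Appendix D that the worst case of Section 2.1 then occurs. The same proof applies to $\Omega(y)=|y|$. A single crease can therefore stop the algorithm in the plane, whereas a corner between two positive slopes cannot stop it on the line.

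### 4.2. A rough slope

For $n=1$ and a small constant $\varepsilon>0$, consider

$$w(x)=10+x-\varepsilon\sum_{k\ge0}a_k2^{-k}\cos(2^kx),\qquad
w'(x)=1+\varepsilon\sum_{k\ge0}a_k\sin(2^kx).\tag{3}$$

Take $a_k=2^{-\alpha k}$ with $1/6\le\alpha<1/3$. The slope stays between $1/2$ and $3/2$, so there is no local optimum. Nevertheless, if an admissible $f$ equals $w$ on $[-5,5]$, every run with $|\mu_0|\le3$ and small $\sigma_0$ travels a total distance of only $O(\sigma_0^{1-3\alpha})$.

The cause is the relation $2^k+2^k=2^{k+1}$, which gives the cubic error a negative average at every small scale. Taking $\alpha=1/3$ gives the example in Theorem 2b.

## 5. Conclusions

For the exact isotropic updates on bounded functions, Theorem 1 identifies the classes $C^{1,\omega}$ in which a vanishing scale certifies a critical point. In higher dimensions the gradient must be nearly Lipschitz. On the line, a conservation law lowers the requirement to Hölder exponent 1/3. We have not treated sampled integrals or full covariance matrices. It would be interesting to know whether a full covariance recovers part of the one-dimensional cancellation.

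## 6. Appendix

Positive constants $c,C$ may change from line to line. They may depend on $f$ and on the region considered, unless we call them absolute. We write $X\asymp Y$ for $cY\le X\le CY$, and $O(\sigma^\infty)$ for a term that is $O(\sigma^N)$ for every $N$. Every modulus satisfies $\omega(\lambda r)\le\max(1,\lambda)\omega(r)$ and $\omega(r)\ge c\min(r,1)$.

### 6.1. Appendix A: Preliminaries

We use two standard facts about Gaussian smoothing.

The first is *localization*. If two functions of polynomial growth agree on an open set, their scale space functions differ by $O(\sigma^\infty)$, uniformly for $\mu$ in compact subsets of that set. The same holds for all derivatives.

For the second, let $Z$ be standard normal and let $H_k$ be the probabilists' Hermite polynomials. If $f$ is locally Lipschitz with gradient of polynomial growth, then for $k\ge1$ and any constant $b$,

$$\sigma^k\partial_i^{k+1}F=\mathbb E\big[(\partial_if(\mu+\sigma Z)-b)H_k(Z_i)\big].\tag{4}$$

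This is $O(1)$ for Lipschitz $f$. For $f\in C^{1,\omega}$, taking $b=\partial_if(\mu)$ shows that it is $O(\omega(\sigma))$. By localization, both bounds also hold locally under local hypotheses.

**Lemma 1:** Let $f$ be admissible and Lipschitz near $x$, with $f(x)>0$. Suppose $|\nabla F|\ge c$ near $(x,0)$. If a run accumulates at $(x,0)$, then it converges to $(x,0)$ and $\sum_t\sigma_t^2<\infty$.

*Proof.* We first apply the usual expectation-maximization argument [5, 2] to the simultaneous update. Let $g^+$ be the Gaussian with parameters $z^+$, and put $u=(\sigma^+/\sigma)^2$. Jensen's inequality for the probability density $gf/F$ gives

$$\log\frac{F(z^+)}{F(z)}\ge\int\frac{gf}{F}\log\frac{g^+}{g}
=\frac n2(u-1-\log u)+\frac{|\mu^+-\mu|^2}{2(\sigma^+)^2}\ge0.\tag{5}$$

In a small neighborhood $W$ of $(x,0)$ we have $F\asymp1$, $|\nabla F|\asymp1$ and $\sigma|\Delta F|\le C$. By (1), $|\mu^+-\mu|\asymp\sigma^2$ and $|\sigma^+-\sigma|\le C\sigma^2$ there. So each step from $W$ raises $\log F$ by at least $c\sigma^2$.

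Since $F$ is bounded and never decreases along the run, the sums of $\sigma_t^2$ and of $|z_{t+1}-z_t|$ over the times with $z_t\in W$ are finite. Given a small $\eta>0$, choose a time at which the run is within $\eta$ of $(x,0)$ and the tail of the second sum is below $\eta$. By induction, the run stays within $2\eta$ of $(x,0)$ afterwards. Both conclusions follow. ∎

### 6.2. Appendix B: The Balance Law

Let $n=1$. Suppose $f$ is admissible and is Lipschitz on an open interval $U$, with $f'\ge c>0$ almost everywhere there. Then $f>0$ on $U$. Define

$$p=\partial_\mu F,\qquad r_k=\sigma^k\partial_\mu^kp,\qquad q_k=r_k/p,\qquad h=\mu^+-\mu,$$

$$I=\log\frac{\sigma^2}{p}+\frac{q_1^2}{4},\qquad \Pi=\frac{q_1^2}{4}\,(q_3-q_1-q_1q_2).$$

Put $e(\sigma)=\omega(\sigma)$ if $f$ is $C^{1,\omega}$ on $U$, and $e(\sigma)=1$ in general. For $\mu$ in a compact subset of $U$ and $\sigma$ small, Appendix A gives

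$$F\asymp1,\quad p\asymp1,\quad h\asymp\sigma^2,\quad |q_k|\le C_ke(\sigma)\ \ (k\ge1),\quad I=2\log\sigma+O(1).\tag{6}$$

**Lemma 2:** Uniformly for such $z=(\mu,\sigma)$,

$$I(z^+)-I(z)=\frac h\sigma\,\Pi(z)+O\big(h\,e(\sigma)\big).\tag{7}$$

*Proof.* Put $\delta=h/\sigma$, so that $\delta^2\asymp h$. By (1),
$$\mu^+=\mu+\sigma\delta,\qquad(\sigma^+)^2=\sigma^2(1+\delta q_1).$$
Let $D_1=\sigma\partial_\mu$, $D_2=\sigma\partial_\sigma$ and $D=D_1+\frac12q_1D_2$. If all $D_iG$ and $D_iD_jG$ are bounded by $M$ on the segment from $z$ to $z^+$, Taylor's formula gives

$$G(z^+)-G(z)=\delta\,DG(z)+O(hM).\tag{8}$$

The heat equation $\partial_\sigma F=\sigma\partial_\mu^2F$ implies $D_1r_k=r_{k+1}$ and $D_2r_k=kr_k+r_{k+2}$, where $r_0=p$. Hence (8) applies to $G=-\log p+q_1^2/4$ with $M=O(e(\sigma))$. The increment of $\log\sigma^2$ is $\log(1+\delta q_1)=\delta q_1+O(he(\sigma))$, and $D\log\sigma^2=q_1$.

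It remains to show that $DI=\Pi$. We have
$$D\log p=q_1+\tfrac12q_1q_2,\qquad D_1q_1=q_2-q_1^2,\qquad D_2q_1=q_1+q_3-q_1q_2.$$
Therefore $Dq_1=q_2+\frac12q_1(q_3-q_1-q_1q_2)$, and
$$DI=-\tfrac12q_1q_2+\tfrac12q_1\,Dq_1=\Pi.\qquad∎$$

### 6.3. Appendix C: Proof of Theorem 1, Conclusion a

Suppose a run accumulates at $(x,0)$ with $\nabla f(x)\ne0$. Since $f\ge0$, we have $f(x)>0$. By Lemma 1, $z_t\to(x,0)$ and $\sum\sigma_t^2<\infty$. We will construct positive numbers $y_t\to0$ with $y_{t+1}/y_t\to1$ such that, for large $t$,

$$|y_{t+1}-y_t|\le C\sigma_t^2\,\omega(y_t)^\kappa.\tag{9}$$

This suffices. Since $\omega(r)\ge\omega(y_t)/2$ for $r\ge y_t/2$, (9) gives $\big|\int_{y_{t+1}}^{y_t}\omega^{-\kappa}\big|\le C\sigma_t^2$. Summing yields $\int_0^1\omega^{-\kappa}<\infty$, a contradiction.

For $n\ge2$, take $y_t=\sigma_t$. By (4), $|\Delta F|\le C\omega(\sigma)/\sigma$, so (9) follows from (1).

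For $n=1$, we may assume $f'(x)>0$ by reflection. Fix a large $t_0$ and put
$$\theta_t=\frac{h_t}{\sigma_t}\Pi(z_t),\qquad y_t=\exp\Big(\tfrac12\sum_{t_0\le j<t}\theta_j\Big).$$
The errors in (7) are summable, so $2\log y_t=I(z_t)+O(1)$ and hence $y_t\asymp\sigma_t$. By (6), $|\theta_t|\le C\sigma_t\omega(\sigma_t)^3\to0$. Therefore
$$|y_{t+1}-y_t|\le Cy_t|\theta_t|\le C\sigma_t^2\omega(y_t)^3.\qquad∎$$

### 6.4. Appendix D: Proof of Theorem 1, Conclusion b

The runs for $f(\cdot/R)$ are $R$ times the runs for $f$. It is therefore enough to construct an $f$ that stops all runs from $S/R$ when $R$ is large.

**The case $n\ge2$.** Take $w$ from (2) with $C_0=4+\Omega(3)$. Let $f$ be $w$ times a smooth non-negative cutoff that equals 1 on $|x|\le2$ and vanishes for $|x|\ge3$. Then $f$ is admissible and belongs to $C^{1,\omega}$.

Write $m$ for the second coordinate of $\mu$. Choose $M\ge1$ with $|m|\le M\sigma$ on $S$. This inequality is unchanged by dilation. Put $G(m,\sigma)=\mathbb E\,\Omega'(m+\sigma Z_2)$. For $|\mu|\le1$ and small $\sigma$,
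$$F\asymp1,\qquad\nabla F=(1,-G,0,\dots,0)+O(\sigma^\infty),\qquad\Delta F=-G_m+O(\sigma^\infty).$$

The function $\Omega''$ is non-negative, even and non-increasing in $|y|$. It is thus a mixture of indicators of symmetric intervals, so its Gaussian smoothing $G_m$ has the same three properties. Moreover, $G(0,\sigma)=0$ and
$$\sigma G_m(0,\sigma)=\mathbb E\big[|Z_2|\,\omega(\sigma|Z_2|)\big]\asymp\omega(\sigma).$$
Pairing $y$ with $-y$ in the convolution gives $G_m(m,\sigma)\ge e^{-m^2/2\sigma^2}G_m(0,\sigma)$. Consequently, for $|m|\le M\sigma$,
$$c\,\omega(\sigma)/\sigma\le G_m\le G/m\le C\omega(\sigma)/\sigma,$$
where $G/m$ means $G_m$ at $m=0$.

Put $\eta=\sigma^2G_m/F\asymp\sigma\omega(\sigma)$, and note that $\eta\ge c\sigma^2$. For small $\sigma$, (1) now gives
$$1-\frac\eta2\le\frac{\sigma^+}{\sigma}\le1-\frac{\eta}{4n},\qquad
|m^+|\le M\sigma(1-\eta)+O(\sigma^\infty)\le M\sigma^+.$$
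So the condition $|m|\le M\sigma$ is preserved, and $\sigma-\sigma^+\ge c\sigma^2\omega(\sigma)$. It follows that
$$|\mu^+-\mu|\le C\sigma^2\le C\int_{\sigma^+}^{\sigma}\frac{dr}{\omega(r)}.$$

Suppose $|\mu_0|\le1/2$, $|m_0|\le M\sigma_0$ and $\sigma_0$ is small. Summing the last inequality shows inductively that the run stays in $|\mu|\le1$, that $\mu_t$ converges, and that $\sum\sigma_t^2<\infty$. At the limit $x$ we have $\partial_1f(x)=1$. The same computation, with $\omega$ replaced by 1, treats $\Omega(y)=|y|$.

**The case $n=1$.** Consider positive sequences satisfying

$$a_0=1,\qquad2^{-1/2}\le a_{k+1}/a_k\le2^{-1/6},\qquad\inf_k2^ka_k^3>0.\tag{10}$$

For $0<r<2$, put $a(r)=a_\ell$, where $1\le2^\ell r<2$. This function is non-decreasing and satisfies $cr^{1/3}\le a(r)\le r^{1/6}$. It changes by a bounded factor when $r$ does.

Since $\sum a_k<10$, the function (3) has $1/2\le w'\le3/2$ for $\varepsilon\le1/20$. Splitting the series at $k=\ell$ gives, for $r=|x-y|<2$,

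$$|w'(x)-w'(y)|\le\varepsilon\sum_ka_k\min(2,2^kr)\le Ca(r).\tag{11}$$

**Lemma 3:** There is an absolute constant $\varepsilon\in(0,1/20]$ with the following property. Assume (10), and let an admissible $f$ equal (3) on $[-5,5]$. Then there is a function $J=I+O(a(\sigma)^2)$ such that, for $|\mu|\le4$ and all small $\sigma$,

$$J(z^+)-J(z)\le-c\,h\,a(\sigma)^3/\sigma.\tag{12}$$

*Proof.* Write $a=a(\sigma)$, $\tau_k=2^k\sigma$ and $u_k=a_k\tau_ke^{-\tau_k^2/2}$. Let $\ell$ be the index with $1\le\tau_\ell<2$. For $k\le\ell$ we have $a_k\tau_k\le2a\,2^{-(\ell-k)/2}$, and for $k>\ell$ we have $a_k\le a$. Hence, with constants depending only on the integer $j$,

$$\sum_ka_k\tau_k^je^{-\tau_k^2/2}\le C_ja\quad(j\ge1),\qquad\sum_ka_ke^{-\tau_k^2/2}\le10.\tag{13}$$

Up to terms $O(\sigma^\infty)$, smoothing (3) gives $p=1+O(\varepsilon)$, $r_2=O(\varepsilon a)$ and
$$r_1=\varepsilon\sum_ku_k\cos(2^k\mu),\qquad r_3=-\varepsilon\sum_k\tau_k^2u_k\cos(2^k\mu).$$
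Thus $\Pi=-\varepsilon^3Q+O(\varepsilon^4a^3)+O(\sigma^\infty)$, with an absolute constant in the first error, where
$$Q=\frac14\Big(\sum_ku_k\cos(2^k\mu)\Big)^2\sum_k(1+\tau_k^2)u_k\cos(2^k\mu).$$

Expanding the products of cosines gives
$$Q=\sum b_{ijk}\cos(\lambda\mu),\qquad b_{ijk}=\tfrac1{16}u_iu_ju_k(1+\tau_k^2),\qquad\lambda=2^i\pm2^j\pm2^k,$$
where the sum runs over all $i,j,k\ge0$ and the four choices of signs. Let $Q_0$ be the sum of the terms with $\lambda=0$. All coefficients are positive, so
$$Q_0\ge b_{\ell,\ell,\ell+1}\ge c_0a^3$$
with $c_0$ absolute.

We remove the other terms by a corrector, as in the method of averaging [14]. Define
$$P=\sum_{\lambda\ne0}b_{ijk}\frac{\sin(\lambda\mu)}{\sigma\lambda},\qquad\text{so that}\qquad D_1P=Q-Q_0.$$
A nonzero $\lambda$ is a multiple of $2^{m}$, where $m=\min(i,j,k)$, so $|\sigma\lambda|\ge\tau_m$. The denominator therefore cancels the factor $\tau_m$ in $u_m$. By (13), the sum over that index is $O(1)$, and the sums over the other two indices are each $O(a)$. Hence $|P|\le Ca^2$.

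Applying $D_1$ or $D_2$ multiplies the bound on each term by at most a polynomial in $\tau_i,\tau_j,\tau_k$. So (13) also gives $|D_sP|+|D_sD_{s'}P|\le Ca^2$ for $s,s'\in\{1,2\}$. These constants are absolute. Since $q_1=O(\varepsilon a)+O(\sigma^\infty)$,
$$DP=Q-Q_0+O(\varepsilon a^3)+O(\sigma^\infty).$$

Put $J=I+\varepsilon^3P$. By (11), Lemma 2 applies with $e(\sigma)=\sigma^{1/6}$. Combining it with (8) for $P$, we obtain
$$J(z^+)-J(z)\le\frac h\sigma\big(-c_0\varepsilon^3+C_1\varepsilon^4\big)a^3+O(h\sigma^{1/6}),$$
with $C_1$ absolute. Choose $\varepsilon\le c_0/(2C_1)$. Since $a^3/\sigma\ge c$, the last term is absorbed for small $\sigma$. ∎

We now fit the coefficients to $\omega$ by a frequency envelope [15]. By hypothesis, the numbers $\beta_k=2^{-k}\omega(2^{-k})^{-3}$ are summable. Put
$$\gamma_k=\sum_{j\ge0}\beta_j2^{-|k-j|/2},\qquad a_k=\big(2^{-k}\gamma_0/\gamma_k\big)^{1/3}.$$
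Then $\gamma_k\ge\beta_k$, $\sum\gamma_k<\infty$ and $2^{-1/2}\le\gamma_{k+1}/\gamma_k\le2^{1/2}$. It follows that (10) holds, that $a(r)\le C\omega(r)$, and that
$$\Psi(y)=\int_0^y\frac{dr}{a(r)^3}<\infty\qquad(0<y<2).$$

Let $f$ be $w$ times a smooth non-negative cutoff that equals 1 on $[-5,5]$ and is supported in $[-6,6]$. Then $f$ is admissible, and $f\in C^{1,\omega}$ by (11).

Put $Y=e^{J/2}\asymp\sigma$. By (12), $Y(z)-Y(z^+)\ge c\,h\,a(Y(z))^3$. Since $a$ is non-decreasing,
$$\Psi(Y(z))-\Psi(Y(z^+))\ge c\,h.$$
If $|\mu_0|\le3$ and $\sigma_0$ is small, induction gives, for all $t$,
$$\sigma_t\le C\sigma_0,\qquad0\le\mu_t-\mu_0\le C\,\Psi(C\sigma_0)\le1.$$
So $\mu_t$ increases to a limit $x\in[-4,4]$, and $\sum\sigma_t^2\asymp\sum h_t<\infty$. The run converges to $(x,0)$, and $f'(x)\ge1/2$. ∎

The last paragraph used only Lemma 3 and the finiteness of $\Psi$. For $a_k=2^{-\alpha k}$ with $1/6\le\alpha<1/3$ we have $\Psi(y)\asymp y^{1-3\alpha}$, which proves the distance bound in Section 4.2. By (11), that derivative has finite $s$-variation on bounded intervals whenever $s\ge1/\alpha$.

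### 6.5. Appendix E: Proof of Theorem 2

*Conclusion a.* On a compact neighborhood of $[A,B]$ where $f'>0$, and for small $\sigma$, we have $|I-2\log\sigma|\le M$ for some $M$. Suppose that $\mu_j<B$ and $|\log(\sigma_j/\sigma_0)|\le M+1$ for all $j<t$. Then $\sum_{j<t}h_j$ is bounded, so (7) gives
$$|I(z_t)-I(z_0)|\le C\big(\omega(\sigma_0)^3/\sigma_0+\omega(\sigma_0)\big)=o(1)\qquad(\sigma_0\to0).$$
Thus $|\log(\sigma_t/\sigma_0)|\le M+o(1)$. For small $\sigma_0$, the assumed bound therefore persists until the run passes $B$.

Each of these steps has length at least $c\sigma_0^2$, so $T$ is finite. As $\sigma_0\to0$ we have $I(z_T)-I(z_0)\to0$ and $\mu_T\to B$. Finally, $I-\log(\sigma^2/f'(\mu))\to0$ uniformly as $\sigma\to0$, which gives the stated limit.

*Conclusion b.* Take (3) with $a_k=2^{-k/3}$, cut off as in Appendix D, and let $[A,B]=[0,\pi]$. Then $f\in C^{1,1/3}$ and $f'(0)=f'(\pi)=1$. Since $a(\sigma)^3\ge\sigma/2$, Lemma 3 gives $J(z^+)-J(z)\le-ch$. In particular, $\sigma_t\le C\sigma_0$ until the run passes $\pi$.

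If it never did, then $\sum h_t$ would be finite and the run would converge to some $(x,0)$ with $f'(x)>0$. This contradicts Theorem 1a. So $T$ is finite and $J(z_T)\le J(z_0)-c\pi$. Since $J-I\to0$ as $\sigma\to0$, we obtain $\limsup\sigma_T^2/\sigma_0^2\le e^{-c\pi}<1$. ∎

### 6.6. Appendix F: Proof of Theorem 3

Suppose a run accumulates at $(x,0)$ with $x\in U$, and translate so that $x=0$. By Lemma 1 the run converges to $(0,0)$. For large $t$ the means increase, so $d_t=-\mu_t$ is positive and $\sum_{j\ge t}h_j=d_t$. Put $v_t=d_t/\sigma_t$.

Finite cubic variation implies that $\varphi$ has one-sided limits $\varphi_\pm>0$ at 0. Write $\varphi=\varphi_0+\chi$, where $\varphi_0$ equals $\varphi_-$ on the negative axis, $\varphi_+$ on the positive axis, and $\varphi(0)$ at 0. Then $\chi$ has finite cubic variation, vanishes at 0, and is continuous there.

*Step 1: $v_t\to\infty$.* Let $\Phi$ be the standard normal distribution function. Along the run,
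$$p=\varphi_-\Phi(v_t)+\varphi_+\Phi(-v_t)+o(1),\qquad r_1=(\varphi_+-\varphi_-)\Phi'(v_t)+o(1).$$
Since $\Phi(v_t)\ge1/2$, we have $-q_1\le2\Phi'(v_t)+o(1)$. The scale update then gives
$$\sigma_t-\sigma_{t+1}\le h_t\big(\Phi'(v_t)+o(1)\big).$$
Summing from $t$ onward shows that $\Lambda=\limsup\sigma_t/d_t$ is finite. Since $\Phi'(v)\le1/(4v)$ for $v>0$, summing again gives $\Lambda\le\Lambda/4$. Thus $\Lambda=0$.

*Step 2: a bound on $\Pi$.* The cubic variation of $\chi$ on $[0,\rho]$ tends to zero with $\rho$. Otherwise, continuity at 0 would produce infinitely many disjoint intervals, each carrying a fixed positive amount of variation. The same holds on $[-\rho,0]$, and the variation on $[-\rho,\rho]$ is at most four times the sum of these two.

Given $\eta>0$, choose $\rho$ so that the variation on $[-\rho,\rho]$ is at most $\eta$, and extend $\chi$ by constants outside this interval. By localization, this changes each $r_k$ by $O(\sigma^\infty)$. Let $\nu$ be the Stieltjes measure of the non-decreasing function that assigns to $y$ the cubic variation of $\chi$ on $(-\infty,y]$. Its mass is at most $\eta$, and $|\chi(y')-\chi(y)|^3\le\nu([y,y'])$ for $y<y'$.

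By (4), Hölder's inequality and Markov's inequality, the contribution $r_k^\chi$ of $\chi$ to $r_k$, for $1\le k\le3$, satisfies
$$|r_k^\chi|^3\le C\,\mathbb E|\chi(\mu+\sigma Z)-\chi(\mu)|^3
\le C\!\int\mathbb P\big(\sigma|Z|\ge|y-\mu|\big)\,d\nu(y)
\le C\!\int\frac{\sigma\,d\nu(y)}{\sigma+|y-\mu|}.$$
The contribution of $\varphi_0$ is $O(e^{-v_t^2/4})$. By Step 1, its cube is eventually at most $\eta/(1+v_t)$ in absolute value.

Let $\tilde\nu$ be $\nu$ plus a point mass $\eta$ at 0. Since $|\Pi|\le C\sum_{k=1}^3|r_k|^3$, there is a $t_0$, depending on $\eta$, such that

$$\frac{|\Pi(z_t)|}{\sigma_t}\le1+C\int\frac{d\tilde\nu(y)}{\sigma_t+|y-\mu_t|}\qquad(t\ge t_0).\tag{14}$$

The constant $C$ does not depend on $\eta$. We may also assume $h_t\le\sigma_t$ and $\mu_t\ge-1$ for $t\ge t_0$.

*Step 3: summation.* Since $\sigma_t\to0$, there are arbitrarily large $T$ with $\sigma_T=\min_{t\le T}\sigma_t$. For such $T$, for $t_0\le t<T$ and for $u\in[\mu_t,\mu_{t+1}]$, we have $\sigma_T+|y-u|\le2(\sigma_t+|y-\mu_t|)$. Hence, for every $y$,
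$$\sum_{t_0\le t<T}\frac{h_t}{\sigma_t+|y-\mu_t|}\le2\int_{-1}^0\frac{du}{\sigma_T+|y-u|}\le4\log(1+1/\sigma_T).$$

Sum (7) from $t_0$ to $T-1$, and use (6), (14) and $\tilde\nu(\mathbb R)\le2\eta$. This gives
$$2\log(1/\sigma_T)\le C\eta\log(1+1/\sigma_T)+C_\eta,$$
with $C$ independent of $\eta$. Choosing $\eta<1/C$ and letting $T\to\infty$ gives a contradiction. ∎
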